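# A short proof of exponential convergence of primal-dual dynamics under a local error bound condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit a theorem of Ozaslan and Jovanović on minimizing a smooth strongly convex function plus several convex regularizers. It states that, under a local dual error bound and for a sufficiently slow dual flow, the primal-dual dynamics of the proximal augmented Lagrangian converge exponentially after a finite time. We derive it from a single differential inequality, which also gives an explicit transient time, a wider range of time scales, and a rate no worse than the original. A one-point evaluation of the augmented Lagrangian then proves the error bound for sums of smooth, polyhedral, and group lasso regularizers. This step requires a locally Lipschitz gradient for the smooth part and strict complementarity for the groups that vanish at the solution. Examples show that neither requirement can be dropped.**

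***Index Terms*— Error bound condition, gradient flow dynamics, Hoffman's bound, Lyapunov functions, proximal augmented Lagrangian.**

## I. Introduction

This paper concerns the multi-block problem

$$\underset{x}{\text{minimize}}\;\; f(x)+\sum_{i=1}^{r} g_i(T_ix) \tag{1}$$

in which $f:\mathbb{R}^n\to\mathbb{R}$ is smooth and strongly convex, $T_i\in\mathbb{R}^{m_i\times n}$, and each $g_i:\mathbb{R}^{m_i}\to\mathbb{R}\cup\{+\infty\}$ is closed, proper, and convex.

Primal-dual gradient flows originate in [1]. For smooth constrained problems, their global and semi-global exponential stability was studied in [2] and [3]. The Proximal Augmented Lagrangian (PAL) of [4] extends these flows to (1). The resulting dynamics are globally exponentially stable if $T:=[T_1^T\cdots T_r^T]^T$ has full row rank [4], [5].

Ozaslan and Jovanović [6, Theorem 5] replaced the rank condition with a local error bound on the dual function. They showed that the sum $V$ of the primal and dual gaps eventually satisfies $\dot V\le-\rho V$ if the dual flow is slow enough. Their proof uses five lemmas, Danskin's theorem, a separate theorem on global asymptotic stability, and the error bound of Hong and Luo [7, Lemma 2.3]. A larger class of problems was later treated in [8].

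Our proof uses none of these results. It rests on three observations.

1) The dual function plus a quadratic is convex. This gives all the regularity that the analysis needs.

2) Wherever the dual gradient is too large for the error bound to apply, $V$ decreases at least at a fixed speed. No asymptotic argument is therefore required.

3) The dual function is a minimum, so a single primal test point bounds it from above. Together with Hoffman's bound for linear inequalities [9], whose short proof we include, this yields the error bound without any compactness.

The hypothesis of [6, Theorem 5] needs a comment. It refers to [6, Lemma 1], which asserts the error bound for a list of regularizers, and the rate $\rho$ is defined through the constant in that bound. We prove the theorem for every problem that satisfies the error bound (Theorem 3). Membership in the list alone implies neither the bound nor exponential convergence (Proposition 5), so the theorem is false if read in that way. For the listed regularizers, we prove the bound under two further conditions (Lemma 2). Both hold automatically for polyhedral regularizers.

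Several ingredients are borrowed. The function $V$ and the estimate of the dual gap by the squared dual gradient come from [7], and the completion of squares in $\dot V$ comes from [6]. Similar Lyapunov functions are used under global Polyak-Łojasiewicz conditions in [10], [11]. Error bounds were derived from linear regularity of the optimality conditions in [12]. The route through quadratic growth in [13, Section 4], given there for bounded solution sets, is the closest precedent for Lemma 2. For recent results on dual error bounds, see [14].

Section II recalls the dynamics, Section III proves the error bound and the convergence theorem, and Section IV concludes.

## II. Problem formulation and background

Let $g(z):=\sum_i g_i(z_i)$. Then (1) amounts to minimizing $f(x)+g(z)$ subject to $Tx=z$. For $\mu>0$, the augmented Lagrangian is

$$\mathcal{L}_\mu(x,z;y):=f(x)+g(z)+\langle y,Tx-z\rangle+\tfrac{1}{2\mu}\|Tx-z\|^2. \tag{2}$$

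Its minimum over $z$ is the PAL,

$$\mathcal{L}_\mu(x;y)=f(x)+M_{\mu g}(Tx+\mu y)-\tfrac{\mu}{2}\|y\|^2. \tag{3}$$

The Moreau envelope $M_{\mu g}$ is convex and differentiable, and $\mu\nabla M_{\mu g}=I-\mathbf{prox}_{\mu g}$ is nonexpansive [15, Chapter 12]. For $\alpha>0$ and $t\ge t_0$, the primal-dual dynamics are

$$\begin{aligned}\dot x&=-\nabla_x\mathcal{L}_\mu(x;y)=-\nabla f(x)-T^T\nabla M_{\mu g}(Tx+\mu y)\\ \dot y&=\alpha\nabla_y\mathcal{L}_\mu(x;y)=\alpha\left(Tx-\mathbf{prox}_{\mu g}(Tx+\mu y)\right).\end{aligned}\tag{4}$$

A pair $(x,y)$ is an equilibrium exactly when it satisfies the optimality conditions $y\in\partial g(Tx)$ and $\nabla f(x)+T^Ty=0$.

The dual function

$$d(y):=\inf_x\,\mathcal{L}_\mu(x;y)=\inf_{x,z}\,\mathcal{L}_\mu(x,z;y) \tag{5}$$

is concave because (2) is affine in $y$. We write $d^\star$ for its supremum and $\mathcal{Y}^\star$ for its set of maximizers.

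## III. Exponential convergence of primal-dual dynamics

We work throughout in the setting of [6], where the existence of a dual solution is implicit.

*Assumption 1:* The function $f$ is $m_f$-strongly convex, $\nabla f$ is $L_f$-Lipschitz, and $\mathcal{Y}^\star$ is nonempty.

The vector field in (4) is then Lipschitz, so solutions exist for all $t\ge t_0$. By (3), $\mathcal{L}_\mu(\cdot\,;y)$ is $m_f$-strongly convex and has a unique minimizer $x^\star(y)$. As functions of $x$, the gradients $\nabla_x\mathcal{L}_\mu$ and $\nabla_y\mathcal{L}_\mu$ are Lipschitz with constants $L_x:=L_f+\|T\|^2/\mu$ and $\|T\|$, respectively.

*Lemma 1 (Dual Function):* The function $d$ is differentiable, $\nabla d(y)=\nabla_y\mathcal{L}_\mu(x^\star(y);y)$, and for all $y$ and $y'$,

$$d(y')\;\ge\; d(y)+\langle\nabla d(y),y'-y\rangle-\tfrac{\mu}{2}\|y'-y\|^2. \tag{6}$$

*Proof:* Since $F(x,y):=f(x)+M_{\mu g}(Tx+\mu y)$ is jointly convex, the finite function $\phi(y):=\min_xF(x,y)=d(y)+\frac{\mu}{2}\|y\|^2$ is convex. The differentiable function $F(x^\star(y),\cdot)$ lies above $\phi$ and touches it at $y$. Its gradient at $y$ is thus the only subgradient of $\phi$ there, so $\phi$ is differentiable with that gradient [16, Theorem 25.1]. The gradient inequality for $\phi$ is (6). ■

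By Lemma 1, $y\in\mathcal{Y}^\star$ exactly when $(x^\star(y),y)$ is an equilibrium. Hence (1) has a solution $x^\star$, which is unique by strong convexity. With $z^\star:=Tx^\star$, we have $d^\star=f(x^\star)+g(z^\star)$ and

$$\mathcal{Y}^\star=\{y\in\partial g(z^\star)\,:\,\nabla f(x^\star)+T^Ty=0\}. \tag{7}$$

### A. Local (dual) error bound condition

The local error bound holds at level $\eta$, with constants $\gamma,\delta>0$, if

$$\mathbf{dist}(y,\mathcal{Y}^\star)\le\gamma\|\nabla d(y)\|\quad\text{whenever } d(y)\ge\eta\text{ and }\|\nabla d(y)\|\le\delta. \tag{8}$$

Section III-B uses only this property and can be read independently of the present subsection.

If every $g_i$ belongs to the list in [6, Lemma 1], then

$$g(z)=h(z)+p(z)+\sum_{\mathcal I}\omega_{\mathcal I}\|z_{\mathcal I}\|. \tag{9}$$

Here $h$ is convex and differentiable, $p$ is polyhedral and includes any $\ell_1$ terms, the groups $\mathcal I$ are disjoint, and $\omega_{\mathcal I}>0$.

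We say that a group *vanishes* if $z^\star_{\mathcal I}=0$. Let $\tilde h$ be $h$ plus the terms of the groups that do not vanish. Let $\mathcal B$ be the set of vectors $v$ that satisfy $\|v_{\mathcal I}\|\le\omega_{\mathcal I}$ on the vanishing groups and are zero elsewhere. Then $\partial g(z^\star)=\mathcal P+\mathcal B$, where $\mathcal P:=\nabla\tilde h(z^\star)+\partial p(z^\star)$ is a polyhedron.

*Lemma 2 (Error Bound):* Let $g$ have the form (9), and suppose that

(i) $\nabla h$ is Lipschitz near $z^\star$;

(ii) $\mathcal{Y}^\star$ meets $\mathcal P+\operatorname{ri}\mathcal B$, where $\operatorname{ri}$ denotes the relative interior.

Then there are $\gamma,\delta>0$ for which (8) holds at every level $\eta$.

*Proof:* Near $z^\star$, only the affine pieces and constraints of $p$ that are active at $z^\star$ matter. Thus $p$, like the vanishing groups, coincides there with its first-order expansion. Since $\nabla\tilde h$ is Lipschitz near $z^\star$, there are $K_0,\epsilon>0$ such that

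$$g(z^\star+e)\le g(z^\star)+\sup_{w\in\partial g(z^\star)}\langle w,e\rangle+K_0\|e\|^2\quad\text{for }\|e\|\le\epsilon. \tag{10}$$

Given $y$, let $u$ be its projection onto $\partial g(z^\star)$. The residuals of the two conditions in (7) are

$$\xi:=-\nabla f(x^\star)-T^Ty,\qquad \zeta:=y-u,\qquad R:=\sqrt{\|\xi\|^2+\|\zeta\|^2}.$$

There is a constant $H>0$, independent of $y$, such that

$$\mathbf{dist}(y,\mathcal{Y}^\star)\le HR. \tag{11}$$

If no group vanishes, this is Hoffman's bound for the linear system (7). Appendix A proves that bound and deduces the general case from it using (ii). We may therefore assume $R>0$.

Now use the residuals as a test direction in (5). The projection $u$ maximizes $\langle\cdot,\zeta\rangle$ over $\partial g(z^\star)$. Hence, for $0\le sR\le\epsilon$, inequality (10) and the smoothness of $f$ give

$$\begin{aligned}d(y)&\le\mathcal{L}_\mu(x^\star+s\xi,\,z^\star+s\zeta;\,y)\\&\le d^\star+s\langle\nabla f(x^\star)+T^Ty,\xi\rangle+s\langle u-y,\zeta\rangle+Ks^2R^2\\&=d^\star-sR^2+Ks^2R^2\end{aligned}$$

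where $K:=K_0+L_f/2+(1+\|T\|^2)/(2\mu)$. Take $s=\min(1/(2K),\epsilon/R)$. Concavity of $d$ and (11) yield

$$\tfrac12 sR^2\le d^\star-d(y)\le\|\nabla d(y)\|\,\mathbf{dist}(y,\mathcal{Y}^\star)\le HR\,\|\nabla d(y)\|$$

that is, $\min(R/(2K),\epsilon)\le2H\|\nabla d(y)\|$. If $\|\nabla d(y)\|\le\delta:=\epsilon/(4H)$, this forces $R\le4KH\|\nabla d(y)\|$. By (11), condition (8) holds with $\gamma=4KH^2$. ■

*Remark 1:* Condition (ii) is strict complementarity for the vanishing groups only. If there are none, then $\mathcal B=\{0\}$ and (ii) holds. The lemma requires neither strict convexity of $h$ nor boundedness of $\mathcal{Y}^\star$.

### B. Lyapunov-based analysis

Following [6], [7], we add the primal and dual gaps, both of which are nonnegative:

$$V(x,y):=\big(\mathcal{L}_\mu(x;y)-d(y)\big)+\big(d^\star-d(y)\big). \tag{12}$$

Its value along a solution of (4) is denoted by $V(t)$.

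*Theorem 3:* Let Assumption 1 hold, and let $\alpha>0$ satisfy $\kappa:=1-\alpha\|T\|^2/m_f^2>0$. Consider a solution of (4), and suppose that (8) holds at level $\eta=d^\star-V(t_0)$. Then, with $\rho_\star:=2\min\big(\kappa m_f,\ \alpha/(\mu\gamma^2)\big)$,

$$\dot V(t)\le-\min\big(\rho_\star V(t),\ \alpha\delta^2\big)\quad\text{for all }t\ge t_0 \tag{13}$$

and

$$\dot V(t)\le-\rho_\star V(t)\quad\text{for all }t\ge t_1:=t_0+\frac{V(t_0)}{\alpha\delta^2}.$$

*Proof:* Put $a:=\nabla_x\mathcal{L}_\mu(x;y)$, $b:=\nabla d(y)$, and $c:=\nabla_y\mathcal{L}_\mu(x;y)$. Lemma 1 and strong convexity in $x$ give

$$\|c-b\|\le\|T\|\,\|x-x^\star(y)\|\le\|T\|\,\|a\|/m_f. \tag{14}$$

Since $\nabla V=(a,\,c-2b)$ and $(\dot x,\dot y)=(-a,\,\alpha c)$,

$$\dot V=-\|a\|^2+\alpha\|c-b\|^2-\alpha\|b\|^2\le-\kappa\|a\|^2-\alpha\|b\|^2. \tag{15}$$

Thus $V$ is nonincreasing, and $d(y)\ge d^\star-V\ge\eta$ at all times.

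If $\|b\|>\delta$, then (15) gives $\dot V\le-\alpha\delta^2$. If $\|b\|\le\delta$, then (8) applies. Bounding the primal gap by strong convexity, and the dual gap by (6) based at the nearest point of $\mathcal{Y}^\star$, we obtain

$$V\le\frac{\|a\|^2}{2m_f}+\frac{\mu}{2}\,\mathbf{dist}^2(y,\mathcal{Y}^\star)\le\frac{\|a\|^2}{2m_f}+\frac{\mu\gamma^2}{2}\|b\|^2\le-\frac{\dot V}{\rho_\star}.$$

This proves (13).

Finally, suppose that $\rho_\star V(t)>\alpha\delta^2$ for some $t\ge t_1$. The same inequality then holds on all of $[t_0,t]$, so (13) gives $V(t)\le V(t_0)-\alpha\delta^2(t-t_0)\le0$, a contradiction. ■

*Remark 2:* Theorem 5 of [6] assumes $4\alpha\|T\|^2<m_f^2$ and gives, after an unspecified time, the rate $\rho=(c_0/c_2)\min(m_f^2,\gamma^{-2})$, where

$$c_0=\min\big(\alpha,\ 1-4\alpha\|T\|^2/m_f^2\big),\qquad c_2=\tfrac12\max(L_x,\mu).$$

Since $c_0\le\min(\alpha,\kappa)$ and $2c_2\ge\max(m_f,\mu)$, we have $c_0m_f^2/c_2\le2\kappa m_f$ and $c_0/(c_2\gamma^2)\le2\alpha/(\mu\gamma^2)$. Hence $\rho\le\rho_\star$, and Theorem 3 gives the conclusion of [6, Theorem 5] with the same $V$ and the same $\gamma$.

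*Corollary 4:* Under the hypotheses of Theorem 3, the solution converges exponentially to a point of $\{x^\star\}\times\mathcal{Y}^\star$. If $t_2\ge t_1$ is large enough that $2\mu V(t_2)\le\delta^2$, then for $t\ge t_2$,

$$\begin{aligned}\|x(t)-x^\star\|&\le(2/\rho_\star)\sqrt{2L_xV(t_2)}\;\mathrm{e}^{-\rho_\star(t-t_2)/2}\\ \mathbf{dist}(y(t),\mathcal{Y}^\star)&\le\gamma\sqrt{2\mu V(t_2)}\;\mathrm{e}^{-\rho_\star(t-t_2)/2}.\end{aligned}$$

*Proof:* See Appendix B. ■

Because $c_0\le1$ and $\rho\le\rho_\star$, these estimates imply those of [6, Corollary 6], with $t_2$ as the transient time.

Our last result shows that neither condition can be removed from Lemma 2.

*Proposition 5:* Consider the following instances of (1) with $n=1$:

(a) $f(x)=x^2/2$, $r=2$, $T_1=T_2=1$, and $g_1=g_2=\frac34|\cdot|^{4/3}$;

(b) $f(x)=(x-1)^2/2$, $r=1$, $T=[\,1\;\;0\,]^T$, and $g=\|\cdot\|$ on $\mathbb{R}^2$.

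Both satisfy Assumption 1, and their regularizers belong to the list in [6, Lemma 1]. Instance (a) violates only (i), and instance (b) violates only (ii). For all $\alpha,\mu>0$, each has a solution of (4) along which $V$ does not decay exponentially, and in each the error bound (8) fails at some level.

*Proof:* See Appendix C. ■

In (b), the affine set in (7) is tangent to the ball $\partial g(z^\star)$. Related failures of error bounds are known in second-order cone programming [17].

## IV. Concluding remarks

Under Assumption 1, the local error bound, and $\alpha\|T\|^2<m_f^2$, inequality (13) describes both the transient and the exponential phase of the dynamics. The error bound itself follows from one test point and Hoffman's bound. It always holds for polyhedral regularizers, and it holds with additional smooth and group lasso terms under conditions (i) and (ii). No step restricts the rank of $T$.

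## Appendix

### A. Proof of (11)

Hoffman's bound [9] states that each matrix $A$ has a constant $H_A$ such that

$$\mathbf{dist}\big(w,\{w':Aw'\le q\}\big)\le H_A\|(Aw-q)_+\|$$

for all $w$ and all $q$ for which the system is solvable. We recall the standard proof. Let $\bar w$ be the projection of $w$ onto the solution set. By Carathéodory's theorem, $w-\bar w=A_J^T\lambda$, where $\lambda\ge0$ and the rows of $A_J$ are linearly independent and active at $\bar w$. There are finitely many sets $J$, so $\|\lambda\|\le H_A\|w-\bar w\|$ with $H_A$ depending only on $A$. Therefore

$$\|w-\bar w\|^2=\langle\lambda,A_Jw-q_J\rangle\le H_A\|w-\bar w\|\,\|(Aw-q)_+\|.$$

Below, $O(R)$ denotes a quantity bounded by $R$ times a constant independent of $y$. If $\mathcal B=\{0\}$, then (7) is a solvable linear system that $y$ violates by $O(R)$, and (11) follows.

In the general case, we move toward a strictly feasible point, as in Robinson's argument [18]. Let $\mathcal A:=\{y':\nabla f(x^\star)+T^Ty'=0\}$. By (ii), there are $w^\circ\in\mathcal P$, $v^\circ\in\mathcal B$, and $\sigma>0$ such that $w^\circ+v^\circ\in\mathcal A$ and $\mathcal B$ contains the closed ball of radius $\sigma$ about $v^\circ$ in $\operatorname{span}\mathcal B$.

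Write $u=w+v$ with $w\in\mathcal P$ and $v\in\mathcal B$. Since $u$ violates the equation of $\mathcal A$ by $O(R)$, Hoffman's bound gives $w'\in\mathcal P$ and $v'\in\operatorname{span}\mathcal B$ with $w'+v'\in\mathcal A$ and $\ell:=\|v'-v\|=O(R)$. Set $\theta:=\ell/(\ell+\sigma)$ and $v'':=(1-\theta)v'+\theta v^\circ$. If $\ell=0$, then $v''=v$. Otherwise,

$$v''=(1-\theta)v+\theta\big(v^\circ+\sigma(v'-v)/\ell\big).$$

In both cases, $v''\in\mathcal B$ and $\|v''-v\|\le\theta\operatorname{diam}\mathcal B=O(R)$.

Now consider the linear system $w''\in\mathcal P$, $w''+v''\in\mathcal A$ in the unknown $w''$. It is solved by $(1-\theta)w'+\theta w^\circ$, its matrix does not depend on $y$, and $w$ violates it by $O(R)$. By Hoffman's bound, it has a solution with $\|w''-w\|=O(R)$. The point $w''+v''$ lies in $\mathcal{Y}^\star$ and is within $O(R)$ of $u$, and hence of $y$.

### B. Proof of Corollary 4

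A gradient step of size $1/L_x$ on $\mathcal{L}_\mu(\cdot\,;y)$, and (6) with $y'=y+b/\mu$, give

$$\|a\|^2\le2L_xV,\qquad\|b\|^2\le2\mu V. \tag{16}$$

By (14) and (16), the speed of the solution is at most a constant times $\sqrt V$. Consequently, *whenever $V$ decays exponentially, the solution converges exponentially to a point*. The vector field vanishes at that point by continuity, so it belongs to $\{x^\star\}\times\mathcal{Y}^\star$. This implication holds for every $\alpha>0$ and does not use (8).

Theorem 3 gives $V(t)\le V(t_2)\mathrm{e}^{-\rho_\star(t-t_2)}$ for $t\ge t_2$. As in [6], integrating $\|\dot x\|\le\sqrt{2L_xV}$ over $[t,\infty)$ proves the first estimate. For the second, (16) gives $\|b\|\le\sqrt{2\mu V}\le\delta$, so (8) applies.

### C. Proof of Proposition 5

In (a), the regularizers are strictly convex and differentiable, but their derivatives are not Lipschitz near $z^\star=0$. There are no groups, and the only equilibrium is the origin. Since $\mathbf{prox}_{\mu g_1}$ is odd, the line $x=0$, $y=(s,-s)$ is invariant. On it, $\dot s=-\alpha\pi$ with $\pi:=\mathbf{prox}_{\mu g_1}(\mu s)$. For $s>0$, the equation $\pi+\mu\pi^{1/3}=\mu s$ gives $0<\pi\le s^3$. Thus

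$$\dot s=-ks,\qquad 0\le k\le\alpha s^2.$$

In (b), $g$ is a group lasso penalty with one group, $h=p=0$, and $\mathcal B$ is the unit disk. The only equilibrium is $x=0$, $y=(1,0)$, and this $y$ lies on the boundary of $\mathcal B$. Since $\mathbf{prox}_{\mu g}(v)=(1-\mu/\max(\mu,\|v\|))\,v$, the second coordinate $s$ of $y$ obeys

$$\dot s=-ks,\qquad k=\alpha\mu\left(1-\frac{\mu}{\max(\mu,\|Tx+\mu y\|)}\right).$$

In either instance, take such a solution with $s(t_0)>0$, and suppose that $V$ decays exponentially. By Appendix B, the solution converges exponentially to the equilibrium. Hence $s(t)\to0$ exponentially and $k(t)\to0$. But $k(t)\to0$ implies

$$\frac{\log s(t)}{t}=\frac1t\left(\log s(t_0)-\int_{t_0}^tk(\tau)\,\mathrm{d}\tau\right)\to0$$

which is a contradiction.

Neither (8) nor $V(t_0)$ depends on $\alpha$. Applying Theorem 3 with a small $\alpha$ therefore shows that (8) fails at level $d^\star-V(t_0)$ for all $\gamma,\delta>0$.
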